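# A Shorter Convergence Analysis of Tseng's Infeasible Predictor-Corrector Method for Monotone LCP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng showed that a certain infeasible predictor-corrector method for the monotone linear complementarity problem converges linearly, at an explicit rate, when a solution exists, and quadratically when a strictly complementary solution exists. We reprove both theorems, with the same hypotheses and the same global rate, from three applications of the monotonicity inequality. The main simplification is in the local analysis. Hoffman's error bound is replaced by the least-norm solution of a linear system, and one estimate on this solution controls both the distance to the solution set and the predictor stepsize.

**KEY WORDS.** Monotone linear complementarity problem, predictor-corrector method, infeasible starting point, error bound, quadratic convergence.

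## 1 Introduction

Infeasible predictor-corrector methods for the monotone linear complementarity problem (LCP) can combine a polynomial iteration bound with fast local convergence; see [7], [8], [9], [11] and, for feasible iterates, [1], [13]. The local half of the analysis is the harder one, because the Newton system may become singular in the limit. Ye and Anstreicher [13] deal with this by showing that part of the predictor direction solves a weighted least-squares problem. Tseng [10] found a shorter route, and his is the simplest analysis of both halves known to us. He uses Hoffman's error bound [3] to find a solution near the iterate, rewrites the Newton system around that solution, and derives a bound on the norm of the predictor direction. (The recent papers [2] and [4] analyze feasible methods. The first proves quadratic convergence under a nondegeneracy assumption, and the second proves iteration bounds for sufficient matrices.)

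In this paper we give a shorter, self-contained proof of Tseng's two theorems [10, Thms. 3.1 and 4.1]. Our observation is that the point with which the predictor is compared need not be known to be a solution. It only has to satisfy certain linear equations, so a least-norm correction of the iterate supplies it. Monotonicity then bounds the relative change of the large variables in one line, and the same bound shows that the corrected point is eventually nonnegative. As a result, (i) Hoffman's bound is not needed, (ii) neither the rewritten Newton system nor a bound on the norm of the direction is needed, and (iii) the quadratic estimate uses neither the global rate nor the boundedness of the iterates. In the global half, the two underlying ideas remain those of [10] and [6], and we only shorten their execution.

Given $q\in\Re^n$ and a positive semidefinite (not necessarily symmetric) $M\in\Re^{n\times n}$, the monotone LCP asks for a point of

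$$S=\{\,(x,y)\ge 0 \mid Mx+q-y=0,\ x^Ty=0\,\}. \tag{1.1}$$

We call $Mx+q-y$ the *residual* of $(x,y)$. If $(x,y)$ and $(x',y')$ have the same residual, then $y-y'=M(x-x')$, and hence

$$(x-x')^T(y-y')\ge 0. \tag{1.2}$$

Each of our three lemmas applies (1.2) once, to a suitable pair of points.

Throughout, $e$ is the vector of ones, and $X,Y,U,V,D$ are the diagonal matrices formed from the vectors $x,y,u,v,d$. The norm $\|\cdot\|$ is Euclidean (spectral, for matrices), and $A^+$ is the Moore–Penrose inverse of $A$. A positive number divided by zero is read as $\infty$.

## 2 The Predictor-Corrector Algorithm

Fix $0<\beta_0<\beta_1<\beta_2<\sqrt{\beta_0}<1$ and $(x^0,y^0,w^0)>0$ with $\|X^0y^0-w^0e\|\le\beta_0w^0$. Put

$$s^0=Mx^0+q-y^0,\qquad \eta_1=\frac{\beta_0-\beta_2^2}{\beta_0+\sqrt n}\in(0,1).$$

For $\beta\in(0,1)$ and $\mu\in[0,1]$, define

$$N_\beta(\mu)=\{\,(x,y)\ge0 \mid Mx+q-y=\mu s^0,\ \ \|Xy-\mu w^0e\|\le\beta\mu w^0\,\}.$$

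The conditions in this definition are closed in $(x,y,\mu)$, and they imply

$$(1-\beta)\mu w^0\le x_iy_i\le(1+\beta)\mu w^0\qquad\forall i. \tag{2.1}$$

Thus the points of $N_\beta(\mu)$ are strictly positive when $\mu>0$, while $N_\beta(0)=S$.

**Algorithm 2.1** *Set $\mu^0=1$. For $t=0,1,\ldots$, perform the following two steps.*

**Predictor Step:** *With $(x,y,\mu)=(x^t,y^t,\mu^t)$, solve*

$$Y\Delta x+X\Delta y=-Xy,\qquad M\Delta x-\Delta y=-\mu s^0. \tag{2.2}$$

*Let $\theta^t$ be the largest $\theta\in(0,1]$ for which*

$$(x+\theta\Delta x,\ y+\theta\Delta y)\in N_{\beta_1}((1-\theta)\mu). \tag{2.3}$$

*Call the resulting point $(\hat x^t,\hat y^t)$ and set $\hat\mu^t=(1-\theta^t)\mu^t$. If $\theta^t=1$, this point is in $S$; stop.*

**Corrector Step:** *With $(x,y,\mu)=(\hat x^t,\hat y^t,\hat\mu^t)$ and $w=\mu w^0$, let $\gamma^t$ be the largest $\gamma\in(0,\eta_1]$ for which*

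$$\|we-Xy-\gamma\mu Xs^0\|\le\beta_2w. \tag{2.4}$$

*For $\gamma=\gamma^t$, solve*

$$wX^{-1}\Delta x+X\Delta y=we-Xy,\qquad M\Delta x-\Delta y=-\gamma\mu s^0. \tag{2.5}$$

*Let $\hat\theta^t$ be any $\theta\in[1,1/\gamma)$ for which*

$$(x+\theta\Delta x,\ y+\theta\Delta y)\in N_{\beta_0}((1-\gamma\theta)\mu). \tag{2.6}$$

*Call the resulting point $(x^{t+1},y^{t+1})$ and set $\mu^{t+1}=(1-\gamma^t\hat\theta^t)\hat\mu^t$.*

This is Algorithm 2.1 of [10], whose centering parameters are $w^t=\mu^tw^0$ and $\hat w^t=\hat\mu^tw^0$. Indeed, by the second equations in (2.2) and (2.5), each step multiplies the residual and $\mu$ by the same factor. So the residual conditions in (2.3) and (2.6) hold automatically, and what remains are Tseng's tests of positivity and centrality. We have added only the stop at $\theta^t=1$, a case that [10] leaves undefined. Statements about all $t$ refer to those $t$ for which the quantities involved are generated. The variants mentioned without proof in [10], such as other corrector scalings, are not treated here.

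For $(x,y,\mu)>0$, both (2.2) and (2.5) have unique solutions. Eliminating $\Delta y$ and multiplying by $X^{-1}$ leaves the matrix $M$ plus a positive diagonal matrix, which is positive definite.

## 3 Global Linear Convergence

We begin by showing that the unit corrector step is acceptable. The product identity in the proof is from [10, Lemma 3.1], and it also underlies [4].

**Lemma 3.1** *Let $\mu\in(0,1]$, $w=\mu w^0$ and $(x,y)\in N_{\beta_1}(\mu)$. If $\gamma\in(0,\eta_1]$ satisfies (2.4) and $(\Delta x,\Delta y)$ solves (2.5), then (2.6) holds with $\theta=1$.*

**Proof.** Let $d=X^{-1}\Delta x$. By the first equation in (2.5), the new point is

$$x'=X(e+d),\qquad y'=wX^{-1}(e-d).$$

Both $(x',y')$ and $(x,\,y+\gamma\mu s^0)$ have residual $(1-\gamma)\mu s^0$. Hence (1.2) and (2.4) give

$$0\le d^T(we-Xy-\gamma\mu Xs^0)-w\|d\|^2\le w\|d\|(\beta_2-\|d\|).$$

So $\|d\|\le\beta_2<1$ and $(x',y')>0$. Since $X'y'=w(e-Dd)$ and $\|Dd\|\le\|d\|^2$,

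$$\|X'y'-(1-\gamma)we\|=w\|\gamma e-Dd\|\le w(\gamma\sqrt n+\beta_2^2)\le\beta_0(1-\gamma)w,$$

where the last inequality is equivalent to $\gamma\le\eta_1$. ■

Next we compare a point of the neighborhood with the segment from a solution to the starting point. This device is Mizuno's [6]. We keep the resulting inequality whole, so that it can serve in both this section and the next.

**Lemma 3.2** *Let $(x^*,y^*)\in S$ and*

$$K=(1+\beta_1)nw^0+(x^0)^Ty^0+(x^*)^Ty^0+(x^0)^Ty^*.$$

*For $\mu\in(0,1]$, let $(\tilde x,\tilde y)=\mu(x^0,y^0)+(1-\mu)(x^*,y^*)$. Then every $(x,y)\in N_{\beta_1}(\mu)$ satisfies*

$$x^T\tilde y+y^T\tilde x\le K\mu, \tag{3.1}$$

*and in particular*

$$x^Ty^0+y^Tx^0\le K. \tag{3.2}$$

**Proof.** Both $(x,y)$ and $(\tilde x,\tilde y)$ have residual $\mu s^0$, so (1.2) gives $x^T\tilde y+y^T\tilde x\le x^Ty+\tilde x^T\tilde y$. Here $x^Ty\le(1+\beta_1)n\mu w^0$ by (2.1), and

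$$\tilde x^T\tilde y=\mu^2(x^0)^Ty^0+\mu(1-\mu)\big((x^*)^Ty^0+(x^0)^Ty^*\big).$$

This proves (3.1). Since $(\tilde x,\tilde y)\ge\mu(x^0,y^0)$, (3.2) follows. ■

The two lemmas yield Tseng's global theorem.

**Theorem 3.1** *Algorithm 2.1 is well defined, and for all $t$,*

$$0<(x^t,y^t)\in N_{\beta_0}(\mu^t),\qquad \mu^t=\prod_{k<t}(1-\theta^k)(1-\gamma^k\hat\theta^k)>0. \tag{3.3}$$

*If $\{(\hat x^t,\hat y^t)\}$ is bounded, then $S\neq\emptyset$. Conversely, if $(x^*,y^*)$ is any point of $S$, then $\{(x^t,y^t)\}$ and $\{(\hat x^t,\hat y^t)\}$ are bounded and $\gamma^t\ge\min\{\eta_1,\eta_2\}$ for all $t$, where, with $K$ as in Lemma 3.2,*

$$\eta_2=\frac{(\beta_2-\beta_1)\,w^0\min_i y^0_i}{K\,\|s^0\|_\infty}.$$

**Proof.** Relation (3.3) holds at $t=0$. Suppose it holds at $t$. The set of $\theta\in[0,1]$ satisfying (2.3) is closed, and it contains all small $\theta$ because $\beta_0<\beta_1$. So $\theta^t$ exists. Unless the algorithm stops, $\hat\mu^t>0$ and $(\hat x^t,\hat y^t)\in N_{\beta_1}(\hat\mu^t)$. By the triangle inequality, the closed condition (2.4) then holds whenever $\gamma\|\hat X^ts^0\|\le(\beta_2-\beta_1)w^0$. So $\gamma^t$ exists and

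$$\gamma^t\ge\min\big\{\eta_1,\ (\beta_2-\beta_1)w^0/\|\hat X^ts^0\|\big\}. \tag{3.4}$$

By Lemma 3.1, $\hat\theta^t=1$ is allowed, and every allowed choice gives (3.3) at $t+1$.

Suppose $\{(\hat x^t,\hat y^t)\}$ is bounded. If the algorithm stops, then $S\ne\emptyset$. Otherwise $\inf_t\gamma^t>0$ by (3.4), so $\hat\mu^t\le\mu^t\to0$ by (3.3), and any cluster point of the sequence lies in $N_{\beta_1}(0)=S$.

Suppose $(x^*,y^*)\in S$. Since $N_{\beta_0}(\mu)\subset N_{\beta_1}(\mu)$, inequality (3.2) bounds both sequences. It also gives

$$\|\hat X^ts^0\|\le\|\hat x^t\|_1\|s^0\|_\infty\le K\|s^0\|_\infty/\min_iy_i^0,$$

which turns (3.4) into $\gamma^t\ge\min\{\eta_1,\eta_2\}$. ■

Consequently, when $S\ne\emptyset$, the algorithm stops or reaches $\mu^t\le\epsilon$ within $\lceil\max\{\eta_1^{-1},\eta_2^{-1}\}\ln(1/\epsilon)\rceil$ iterations, for any $\epsilon\in(0,1)$. For fixed $\beta_0,\beta_1,\beta_2$, the factor $\max\{\eta_1^{-1},\eta_2^{-1}\}$ is $O(\sqrt n)$ if $s^0=0$. For the starting point used in [9], [10], namely

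$$x^0=\rho_pe,\quad y^0=\rho_de,\quad w^0=\rho_p\rho_d,\quad \rho_p\ge\frac{\|x^*\|_1}{n},\quad \rho_d\ge\max\Big\{\frac{\|y^*\|_1}{n},\ \|\rho_pMe+q\|_\infty\Big\},$$

we have $K\le(4+\beta_1)nw^0$ and $\|s^0\|_\infty\le2\rho_d$. Then $\eta_2^{-1}\le2(4+\beta_1)n/(\beta_2-\beta_1)$, and the factor is $O(n)$. Taking $\ln(1/\epsilon)=O(L)$, with $L$ the input length, gives the $O(\sqrt nL)$ and $O(nL)$ counts of [10]. As there, the final rounding to an exact solution is a separate, standard step.

## 4 Local Quadratic Convergence

In this section $(x^*,y^*)\in S$ is strictly complementary, that is, $x^*+y^*>0$. Following Bonnans and Gonzaga [1], we collect the large variables in one vector. For any pair $(x,y)$, let $(u,v)$ be the pair obtained by exchanging $x_i$ and $y_i$ at each $i$ with $x_i^*=0$. We apply the same exchange to all points and directions, so that

$$u^*>0,\qquad v^*=0.$$

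The exchange preserves distances and nonnegativity. It also leaves (1.2), (2.1), (3.1), the centrality condition and the first equation in (2.2) unchanged in form. The residual becomes $Au+Bv+q$, where $[A\ \ B]$ is $[M\ \ {-I}]$ with the corresponding columns exchanged.

The next lemma replaces [10, Lemma 4.1]. The idea of comparing the full Newton step with a nearby complementary point is Tseng's. We obtain that point by a projection of the kind used for finite termination by Ye [12] and by Mehrotra and Ye [5].

**Lemma 4.1** *Assume $(x^*,y^*)\in S$ is strictly complementary. There are constants $C,C_1>0$, depending only on $M$, $q$, $(x^*,y^*)$, $(x^0,y^0,w^0)$, $\beta_0$ and $\beta_1$, such that for all $\mu\in(0,1]$ and $(x,y)\in N_{\beta_0}(\mu)$:*

*(a) the solution of (2.2) has the form $\Delta u=Ud$, $\Delta v=-v-Vd$, with $\|d\|\le C\mu$;*

*(b) $\operatorname{dist}((x,y),S)\le C_1\mu$.*

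**Proof.** Below, $O(\mu)$ denotes a quantity at most $\mu$ times a constant of the stated kind. In (3.1) we have $\tilde u_i\ge\min\{u_i^0,u_i^*\}>0$ for every $i$, so $\|v\|=O(\mu)$.

Since $Au+Bv+q=\mu s^0$ and $Au^*+q=0$, the linear system

$$Ah=\mu s^0-Bv$$

is solved by $u-u^*$, and so is consistent. Let $h=A^+(\mu s^0-Bv)$ be its least-norm solution. Then $\|h\|=O(\mu)$, and the point $(u-h,\,0)$ has residual zero. Put $m=\min_iu_iv_i$. By (2.1), $m\ge(1-\beta_0)\mu w^0$, so for a suitable constant $C>0$,

$$\|Vh\|/m\le\|v\|\,\|h\|/m\le C\mu. \tag{4.1}$$

(a) Let $d=U^{-1}\Delta u$. The first equation in (2.2) gives $\Delta v=-v-Vd$. By the second, the full step leads to a point $(u+Ud,\,-Vd)$ with residual zero. Applying (1.2) to this point and $(u-h,\,0)$ gives $(h+Ud)^TVd\le0$, whence

$$m\|d\|^2\le d^TUVd\le-d^TVh\le\|d\|\,\|Vh\|.$$

By (4.1), $\|d\|\le C\mu$.

(b) By (4.1) again, $|h_i|/u_i=|v_ih_i|/(u_iv_i)\le C\mu$ for every $i$. If $C\mu\le1$, then $u-h\ge0$, so $(u-h,\,0)$ is a solution, and its distance from $(u,v)$ is at most $\|h\|+\|v\|=O(\mu)$. If $C\mu>1$, then (3.2) bounds the distance from $(x,y)$ to $(x^*,y^*)$ by a constant $R$, and $R\le RC\mu$. ■

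Tseng's local theorem now follows by substituting one stepsize into (2.3). It holds from $t=0$ on.

**Theorem 4.1** *Assume $S$ contains a strictly complementary point. Let $C$ and $C_1$ be as in Lemma 4.1, and let $C_2=4C/(\beta_1-\beta_0)$. Then the iterates of Algorithm 2.1 satisfy, for all $t$,*

$$\operatorname{dist}((x^t,y^t),S)\le C_1\mu^t,\qquad \mu^{t+1}\le C_2(\mu^t)^2 .$$

**Proof.** By (3.3), Lemma 4.1 applies to $(x,y,\mu)=(x^t,y^t,\mu^t)$, and part (b) is the first assertion. Put $w=\mu w^0$ and $\tau=C_2\mu$. Since $\mu^{t+1}\le(1-\theta^t)\mu$, it remains to show that $1-\theta^t\le\tau$.

This is clear if $\tau\ge1$. Otherwise take $\theta=1-\tau$. By part (a), the trial point in (2.3) is

$$u'=U(e+\theta d),\qquad v'=V(\tau e-\theta d),\qquad\text{where}\quad \|d\|\le(\beta_1-\beta_0)\tau/4<\tau<1.$$

This point is positive and has residual $\tau\mu s^0$. Multiplying out gives

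$$U'v'=\tau Uv-\theta^2UV(d+Dd).$$

Since $u_iv_i\le2w$ by (2.1), and $\|d+Dd\|\le2\|d\|$,

$$\|U'v'-\tau we\|\le\tau\beta_0w+4w\|d\|\le\beta_1\tau w.$$

Thus $\theta=1-\tau$ satisfies (2.3), and so $\theta^t\ge1-\tau$. ■
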